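\documentclass[a4paper,11pt,headings=small,abstract]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OP}{\mathcal{O}_{\PP}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\theta}{\vartheta}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\lowell}{\underline{\theta}}
\newcommand{\upell}{\overline{\theta}}
\newcommand{\ko}{{k_\bullet}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scapro}[2]{\langle #1,#2\rangle}
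\newcommand*\diff{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\Large Change point estimation for a stochastic heat equation:\\
a proof by second moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the stochastic heat equation on $(0,1)$ with a diffusivity that jumps
between two unknown values at an unknown point. Rei\ss, Strauch and Trottner showed
that, from local measurements at resolution $\delta$, an M-estimator recovers the two
values at rate $\delta^{3/2}$ and the change point at rate $\delta$. We give a short
proof of this theorem for the same estimator. A comparison with a data-dependent
parameter removes the measurement at the discontinuity from the analysis. Second
moments and two applications of the Cauchy--Schwarz inequality then give the rates.
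The argument also shows that the change point error is below $2\delta$ with
probability tending to one, and it covers all jump heights of larger order than
$\delta^{1/2}$. Separately, we give a short proof of their limit theorem for vanishing
jump height.
\end{abstract}

\section{Introduction}

Heat flow through two adjacent materials under random forcing can be described by a
stochastic partial differential equation (SPDE) with a discontinuous diffusivity. The
statistical task is to find the interface and the two material constants from
measurements of limited spatial resolution $\delta$. Altmeyer and Rei\ss\ \cite{AR21}
introduced such local measurements into the statistics of SPDEs. For constant
diffusivity and $\delta^{-1}$ measurement locations, the minimax rate is
$\delta^{3/2}$ by the work of Altmeyer, Tiepner and Wahl \cite{ATW24}. For the
classical theory of change points, see \cite{CH97}.

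The discontinuous problem was solved by Rei\ss, Strauch and Trottner \cite{RST26}.
Their main result, \cite[Theorem 3.2]{RST26}, states that a simultaneous M-estimator
attains the rate $\delta^{3/2}$ for the diffusivities and the rate $\delta$ for the
change point.\footnote{Numbering and comparisons refer to the arXiv version of
\cite{RST26} dated October 2024.} Their proof has to deal with two difficulties. The
measurement whose window contains the jump does not follow the fitted model, which
leads to a fine analysis of a remainder term through fractional powers of the
generator. The other measurements are dependent, which is handled by a Bernstein
inequality from Malliavin calculus and a martingale coupling. These tools feed a
consistency proof and then a peeling argument. Tiepner and Trottner \cite{TT24} carry
the concentration tools over to higher dimensions. When the interface cuts no
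observation window, they prove exact recovery of the partition and a central limit
theorem for the diffusivities at the optimal rate. When it does, their bound for the
diffusivities is of order $\delta^{1/2}$ at best. We know of no proof of the rate
theorem other than the original one.

We show that both difficulties can be avoided. The estimator has a nuisance parameter
for the window at the jump. We compare it with the candidate that uses the true
physical parameters and the nuisance value that \emph{best fits the data} in this
window. The estimator cannot do better there, so the window drops out of the
comparison. In the remaining windows, the squared errors add up to $\OP(\delta)$
whatever the dependence between them, whereas misplacing the change point by two
windows costs half the squared jump height. Only three positions remain, and the error
vector then lies in a fixed four-dimensional space. Projecting the noise onto this
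space gives the rate $\delta^{3/2}$.

The model, the estimators and the theorems are those of \cite{RST26}. We also borrow
two of their ideas, the covariance computation behind Lemma \ref{lem:mom} and, for the
limit theorem only, a time change. Both are proved below, and no result of
\cite{RST26} is assumed. Basic inequalities and projection of the noise are standard
in least squares theory \cite{vdG00}, and identifying the partition before treating
the diffusivities parallels the grid-anchored case of \cite{TT24}.

Section \ref{sec:back} sets up the model and Section \ref{sec:def} the estimator.
Section \ref{sec:rates}, together with the two computations in Appendix \ref{app:ana},
gives the whole proof of the main theorem. Section \ref{sec:clt} and Appendix
\ref{app:clt} add a proof of the limit theorem of \cite{RST26}; they are not needed
for the rates. Section \ref{sec:disc} compares the arguments.

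\section{Background}\label{sec:back}

Fix $T>0$, $\tau\in(0,1)$ and $\Theta\coloneqq[\lowell,\upell]\subset(0,\infty)$. For
$\theta_\pm\in\Theta$, the diffusivity and its jump height are
\[
\theta=\theta_-\one_{(0,\tau)}+\theta_+\one_{[\tau,1)},\qquad
\eta\coloneqq\theta_+-\theta_-.
\]
Let $\Delta_\theta=\nabla\theta\nabla$ carry Dirichlet boundary conditions on $(0,1)$,
and let $W$ be a cylindrical Brownian motion on $L^2((0,1))$. We study the mild
solution of
\begin{equation}\label{eq:spde}
\diff X(t)=\Delta_\theta X(t)\diff t+\diff W(t),\quad t\in(0,T],\qquad X(0)=0.
\end{equation}
The theorems of \cite{RST26} are stated for the same initial condition. We write
$\scapro{\cdot}{\cdot}$ and $\norm{\cdot}$ for the inner product and norm of $L^2$,
and $x\cdot y$ and $\abs{x}$ for the Euclidean ones.

\subsection{Observation scheme}

Let $\delta=1/n$ and $[n]\coloneqq\{1,\dots,n\}$. Take a smooth kernel $K$ supported
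in $[-1/2,1/2]$ with $\norm{K}=1$, and put
$K_i(x)\coloneqq\delta^{-1/2}K(x/\delta-i+1/2)$. Then $K_i$ is supported in the window
$[(i-1)\delta,i\delta]$, the $K_i$ are orthonormal, and
$\norm{K_i'}=\delta^{-1}\norm{K'}>0$. The data are
\[
X_i(t)\coloneqq\scapro{X(t)}{K_i},\qquad X_i^\Delta(t)\coloneqq\scapro{X(t)}{K_i''},
\qquad t\in[0,T],\ i\in[n].
\]
The change point lies in window $\ko\coloneqq\lceil\tau/\delta\rceil$. We call the
windows in $G\coloneqq[n]\setminus\{\ko\}$ \emph{regular}. On a regular window,
$\theta$ is a constant $\theta_i$, namely $\theta_-$ for $i<\ko$ and $\theta_+$ for
$i>\ko$.

All limits are taken as $\delta\to0$. The values $\theta_\pm$ may depend on $\delta$,
and we mostly suppress $\delta$ in the notation. Constants in $\lesssim$ and $\asymp$
depend only on $T$, $K$, $\Theta$ and $\tau$.

\subsection{General setting}

The operator $-\Delta_\theta$ is the self-adjoint operator associated with the
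coercive form $\scapro{\theta u'}{w'}$ on $H_0^1((0,1))$. This space embeds compactly
into $L^2((0,1))$, so there is an orthonormal basis of eigenfunctions
$e_j\in H_0^1((0,1))$ with
\begin{equation}\label{eq:eigen}
\scapro{\theta u'}{e_j'}=\lambda_j\scapro{u}{e_j},\qquad
\scapro{\theta u'}{u'}=\sum_{j\ge1}\lambda_j\scapro{u}{e_j}^2,
\qquad u\in H_0^1((0,1)).
\end{equation}
The min-max principle gives $\lambda_j\ge\lowell\pi^2j^2$. The mild solution of
\eqref{eq:spde} is $X(t)=\sum_j\xi_j(t)e_j$, where the $\xi_j$ are Ornstein--Uhlenbeck
processes driven by the independent Brownian motions $\beta_j\coloneqq\scapro{W}{e_j}$:
\begin{equation}\label{eq:ou}
\xi_j(t)=-\lambda_j\int_0^t\xi_j(s)\diff s+\beta_j(t),\qquad
\E[\xi_j(s)\xi_j(t)]=\frac{\e^{-\lambda_j\abs{t-s}}-\e^{-\lambda_j(t+s)}}{2\lambda_j}.
\end{equation}
The processes $B_i\coloneqq\scapro{W}{K_i}$, $i\in[n]$, are independent Brownian
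motions as well. They drive the measurements as follows.

\begin{proposition}\label{prop:dyn}
For $g\in L^2((0,1))$, the series $V_g\coloneqq-\sum_j\scapro{g}{e_j'}\xi_j$ converges
in $L^2(\PP\otimes\diff t)$ to a predictable process, which is linear in $g$ and
satisfies
\begin{equation}\label{eq:V}
\E\int_0^TV_g(t)^2\diff t\le\frac{T}{2\lowell}\norm{g}^2.
\end{equation}
For all $i\in[n]$, we have $X_i^\Delta=V_{K_i'}$ and
$\diff X_i=V_{\theta K_i'}\diff t+\diff B_i$. In particular,
\begin{equation}\label{eq:dyn}
\diff X_i(t)=\theta_iX_i^\Delta(t)\diff t+\diff B_i(t),\qquad i\in G.
\end{equation}
\end{proposition}
\begin{proof}
This is proved in Appendix \ref{app:ana}.
\end{proof}

For window $\ko$, the main theorem uses only that $X_\ko$ is a semimartingale with
square-integrable drift, so that the estimator is well defined.

\section{The estimator and its convergence analysis}

\subsection{Definition of the estimator}\label{sec:def}

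For $i\in[n]$ and $a\in\Theta$, set
\[
I_i\coloneqq\int_0^TX_i^\Delta(t)^2\diff t,\qquad
M_i\coloneqq\int_0^TX_i^\Delta\diff B_i,\qquad
\ell_i(a)\coloneqq a\int_0^TX_i^\Delta\diff X_i-\frac{a^2}{2}I_i.
\]
The function $\ell_i$ is the modified local log-likelihood. The estimator of
\cite{RST26} is any measurable maximiser
\begin{equation}\label{eq:est}
(\hat\theta_-,\hat\theta_+,\hat\theta_\circ,\hat k)\in
\argmax_{(a_-,a_+,a_\circ,k)\in\Theta^3\times[n]}
\Big\{\sum_{i<k}\ell_i(a_-)+\ell_k(a_\circ)+\sum_{i>k}\ell_i(a_+)\Big\},
\end{equation}
together with $\hat\tau\coloneqq\hat k\delta$. Let $\hat\theta_i$ be the value fitted
to window $i$, that is, $\hat\theta_-$, $\hat\theta_\circ$ or $\hat\theta_+$ according
as $i<\hat k$, $i=\hat k$ or $i>\hat k$. By \eqref{eq:dyn},
\begin{equation}\label{eq:quad}
\ell_i(a)-\ell_i(\theta_i)=(a-\theta_i)M_i-\tfrac12(a-\theta_i)^2I_i,\qquad i\in G.
\end{equation}

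\subsection{Simultaneous estimation of the model parameters}\label{sec:rates}

\begin{theorem}\label{theo:rate}
Assume that $\delta/\eta^2\to0$. Then
\[
\abs{\hat\theta_\pm-\theta_\pm}=\OP(\delta^{3/2})\qquad\text{and}\qquad
\PP\big(\abs{\hat\tau-\tau}<2\delta\big)\to1.
\]
In particular, $\abs{\hat\tau-\tau}=\OP(\delta)$.
\end{theorem}

This contains \cite[Theorem 3.2]{RST26}, where $\theta_-$ and $\theta_+$ are assumed
to converge to distinct limits. The proof needs two lemmas.

\subsubsection{Moment bounds}

\begin{lemma}\label{lem:mom}
For $i\in G$, put $\mu_i\coloneqq T\norm{K'}^2/(2\theta_i\delta^2)$. For distinct
$i,l\in G$,
\[
\E[(I_i-\mu_i)^2]\lesssim\delta^{-2},\qquad \E[M_i^2]\lesssim\delta^{-2},\qquad
\E[M_iM_l]=0.
\]
\end{lemma}
\begin{proof}
This is proved in Appendix \ref{app:ana}.
\end{proof}

\subsubsection{Removal of the change point window}

Consider the vectors $d\coloneqq(\hat\theta_i-\theta_i)_{i\in G}$ and
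$M\coloneqq(M_i)_{i\in G}$ in $\R^G$. The next inequality involves regular windows
only and has no remainder term.

\begin{lemma}\label{lem:basic}
Almost surely, $\frac12\sum_{i\in G}I_id_i^2\le d\cdot M$.
\end{lemma}
\begin{proof}
Fix a realisation of the data, and let $a^*$ maximise $\ell_\ko$ over $\Theta$. The
point $(\theta_-,\theta_+,a^*,\ko)$ is admissible in \eqref{eq:est}, so
\[
\sum_{i\in G}\big(\ell_i(\hat\theta_i)-\ell_i(\theta_i)\big)
\ge\ell_\ko(a^*)-\ell_\ko(\hat\theta_\ko)\ge0.
\]
Now insert \eqref{eq:quad}.
\end{proof}

\subsubsection{Derivation of the rates}

\begin{proof}[Proof of Theorem \ref{theo:rate}]
Let $\delta$ be so small that $3\le\ko\le n-2$. Let $A$ be the event that
$I_i\ge\mu_i/2$ for all $i\in G$. Lemma \ref{lem:mom}, Chebyshev's inequality and a
union bound give $\PP(A^{\mathrm c})\lesssim n\delta^{-2}\delta^4=\delta$. With
$c\coloneqq T\norm{K'}^2/(8\upell)$, Lemma \ref{lem:basic} yields
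\begin{equation}\label{eq:basic}
c\delta^{-2}\abs{d}^2\le d\cdot M\qquad\text{on }A.
\end{equation}

\emph{The change point.} If $\abs{\hat k-\ko}\ge2$, then the windows $\ko-1$ and
$\ko+1$ lie strictly on the same side of $\hat k$ and receive the same fitted value.
Hence $d_{\ko-1}-d_{\ko+1}=\eta$, and so $\abs{d}^2\ge\eta^2/2$. On $A$, the
Cauchy--Schwarz inequality in \eqref{eq:basic} gives $\abs{M}\ge c\delta^{-2}\abs{d}$.
Since $\E\abs{M}^2\lesssim\delta^{-3}$, Markov's inequality shows that
\[
\PP\big(A\cap\{\abs{\hat k-\ko}\ge2\}\big)
\le\PP\Big(\abs{M}^2\ge\frac{c^2\eta^2}{2\delta^4}\Big)
\lesssim\frac{\delta}{\eta^2}\to0.
\]
Thus $A'\coloneqq A\cap\{\abs{\hat k-\ko}\le1\}$ has probability tending to one. On
$A'$, we have $\abs{\hat\tau-\tau}\le\delta+\abs{\ko\delta-\tau}<2\delta$.

\emph{The diffusivities.} On $A'$,
\begin{equation}\label{eq:blocks}
d_i=\hat\theta_--\theta_-\quad\text{for }i\le\ko-2,\qquad
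d_i=\hat\theta_+-\theta_+\quad\text{for }i\ge\ko+2.
\end{equation}
The vectors in $\R^G$ that are constant on each of these two index ranges form a
deterministic subspace of dimension four. Let $\Pi$ be the orthogonal projection onto
it. By Lemma \ref{lem:mom}, every deterministic unit vector $u\in\R^G$ satisfies
$\E[(u\cdot M)^2]=\sum_iu_i^2\E[M_i^2]\lesssim\delta^{-2}$. Summing over an
orthonormal basis of the subspace gives $\E\abs{\Pi M}^2\lesssim\delta^{-2}$.

On $A'$, we have $d\cdot M=d\cdot\Pi M\le\abs{d}\abs{\Pi M}$. Hence \eqref{eq:blocks}
and \eqref{eq:basic} imply that, on $A'$,
\[
(\ko-2)(\hat\theta_--\theta_-)^2+(n-\ko-1)(\hat\theta_+-\theta_+)^2
\le\abs{d}^2\le c^{-2}\delta^4\abs{\Pi M}^2=\OP(\delta^2).
\]
Both $\ko-2$ and $n-\ko-1$ are of exact order $\delta^{-1}$, because $\tau\in(0,1)$.
Therefore $(\hat\theta_\pm-\theta_\pm)^2=\OP(\delta^3)$.
\end{proof}

\subsection{The limit theorem for vanishing jump height}\label{sec:clt}

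In this subsection, $\theta_-<\theta_+$ are known and converge to a common limit
$\theta^*\in\Theta$. As in \cite{RST26}, the change point is then estimated by
$\tilde\tau\coloneqq\tilde k\delta$, where $\tilde k$ is a measurable maximiser of
\[
C(k)\coloneqq\sum_{i\le k}\ell_i(\theta_-)+\sum_{i>k}\ell_i(\theta_+),\qquad k\in[n].
\]
Let $B^\leftrightarrow$ be a two-sided standard Brownian motion. The following is the
limit theorem of \cite[Section 3.3]{RST26}.

\begin{theorem}\label{theo:clt}
If $\eta=o(\delta)$ and $v\coloneqq\delta^3/\eta^2\to0$, then
\[
\frac{T\norm{K'}^2}{2\theta^*}\,\frac{\tilde\tau-\tau}{v}
\overset{\mathrm d}{\longrightarrow}
\argmin_{h\in\R}\Big\{B^\leftrightarrow(h)+\frac{\abs{h}}{2}\Big\}.
\]
\end{theorem}

Put $\mu\coloneqq T\norm{K'}^2/(2\theta_-\delta^2)$ and $\rho\coloneqq\eta^2\mu$. The
assumptions say that $\rho\asymp\eta^2/\delta^2\to0$ and $n\rho\asymp1/v\to\infty$.
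Define the rescaled contrast on the grid $H_\delta\coloneqq\{\rho(k-\ko):k\in[n]\}$ by
\[
Z(\rho(k-\ko))\coloneqq C(k)-C(\ko).
\]
We approximate it on the whole grid at once, in the spirit of the weighted
approximations of classical change point analysis \cite{CH97}.

\begin{proposition}\label{prop:approx}
Under the assumptions of Theorem \ref{theo:clt}, an enlarged probability space carries
continuous processes $F_\delta$, each distributed as
$(B^\leftrightarrow(h)-\abs{h}/2)_{h\in\R}$, such that
\[
D_\delta\coloneqq\max_{h\in H_\delta}\frac{\abs{Z(h)-F_\delta(h)}}{1+\abs{h}}
\overset{\PP}{\longrightarrow}0.
\]
\end{proposition}
\begin{proof}
This is proved in Appendix \ref{app:clt}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:clt}]
Choose numbers $\eps_\delta\downarrow0$ with $\PP(D_\delta>\eps_\delta)\to0$. Let
$f\colon\R\to\R$ be continuous with a unique maximiser $h^*(f)$, and suppose that
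$f(h)/\abs{h}\to-1/2$ as $\abs{h}\to\infty$. Let $r_\delta(f)$ be the largest distance
from $h^*(f)$ to a point $h\in H_\delta$ with
\begin{equation}\label{eq:near}
f(h)+\eps_\delta(1+\abs{h})\ge\max_{h'\in H_\delta}\{f(h')-\eps_\delta(1+\abs{h'})\}.
\end{equation}
We claim that $r_\delta(f)\to0$. The mesh of $H_\delta$ tends to zero and its
endpoints tend to $\pm\infty$, so the right-hand side of \eqref{eq:near} has lower
limit at least $\max f$. By the linear decay of $f$, any sequence of solutions
$h_\delta$ of \eqref{eq:near} is therefore bounded. By continuity, each of its limit
points maximises $f$ and so equals $h^*(f)$. This proves the claim.

Almost every path of $F_\delta$ is such a function $f$. The decay is the law of large
numbers for Brownian motion. Uniqueness follows from \cite[Lemma 2.6]{KP90}: a
continuous Gaussian process on a $\sigma$-compact metric space, whose increments
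between distinct points have positive variance, almost surely has at most one
maximiser. The law of $F_\delta$ does not depend on $\delta$, so
$r_\delta(F_\delta)\to0$ in probability.

The point $\tilde h\coloneqq\rho(\tilde k-\ko)$ maximises $Z$. On
$\{D_\delta\le\eps_\delta\}$, it therefore solves \eqref{eq:near} with $f=F_\delta$.
Hence $\tilde h-h^*(F_\delta)\to0$ in probability. By the symmetry of
$B^\leftrightarrow$, the law of $h^*(F_\delta)$ is the asserted limit law. It remains
to note that $\theta_-\to\theta^*$ and
\[
\tilde h=\frac{\rho}{\delta}(\tilde\tau-\tau)+\mathcal O(\rho)
=\frac{T\norm{K'}^2}{2\theta_-}\,\frac{\tilde\tau-\tau}{v}+o(1).\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:disc}

\paragraph*{On the rates of convergence}
The proof in \cite{RST26} compares the estimator with a \emph{deterministic} nuisance
value. One must then show that some such value nearly centres the remainder from window
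$\ko$, and bound the variance of that remainder. This is the purpose of their
Proposition 3.1, which rests on Lemmas 3.3(ii), 3.3(iv), A.2--A.4 and C.1 there. With
the random value $a^*$ of our Lemma \ref{lem:basic}, no estimate for this window is
needed. Indeed, Theorem \ref{theo:rate} remains true if $\ell_\ko$ is replaced by an
arbitrary random continuous function on $\Theta$.

The second saving comes from the low noise level. A single regular window determines
its diffusivity up to an error $M_i/I_i$ of order $\delta$, so even the sum of all
squared errors is small. We therefore need no bound that is uniform over candidate
change points, and no information on the joint law of the $I_i$. This removes the
Bernstein inequality, the coupling, the consistency proof and the peeling argument,
that is, statements 3.4--3.11 of \cite{RST26}. Their concentration inequalities are of
independent interest, and our argument does not recover them.

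\paragraph*{On the limit theorem}
The original proof combines a martingale central limit theorem, tightness in the
Skorokhod space and a separate proof that the rescaled estimator is tight. Proposition
\ref{prop:approx} replaces the three steps by one first-moment estimate. Window $\ko$
does enter here, but only through the bound \eqref{eq:V}.

\paragraph*{Perspectives}
Lemma \ref{lem:basic} needs a free parameter for each window cut by the interface, so
it does not apply as it stands to the multivariate estimator of \cite{TT24}. Our
localisation step needs $\delta/\eta^2\to0$, and we make no claim about simultaneous
estimation for smaller jumps.

\appendix

\section{Analytical results and moment bounds}\label{app:ana}

\begin{proof}[Proof of Proposition \ref{prop:dyn}]
By \eqref{eq:eigen}, the functions $(\theta/\lambda_j)^{1/2}e_j'$ are orthonormal.
Bessel's inequality for $\theta^{-1/2}g$ gives
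\[
\sum_j\lambda_j^{-1}\scapro{g}{e_j'}^2\le\norm{\theta^{-1/2}g}^2\le\norm{g}^2/\lowell.
\]
The $\xi_j$ are predictable, independent and centred, with
$\E[\xi_j(t)^2]\le1/(2\lambda_j)$. This proves the assertions on $V_g$. Integration by
parts gives $\scapro{K_i''}{e_j}=-\scapro{K_i'}{e_j'}$, whence $X_i^\Delta=V_{K_i'}$.

Now multiply the first identity in \eqref{eq:ou} by $\scapro{K_i}{e_j}$ and use
$\lambda_j\scapro{K_i}{e_j}=\scapro{\theta K_i'}{e_j'}$. Summation over $j$ in
$L^2(\PP)$ yields $X_i(t)=\int_0^tV_{\theta K_i'}(s)\diff s+B_i(t)$. For $i\in G$, we
have $\theta K_i'=\theta_iK_i'$, and \eqref{eq:dyn} follows by linearity.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mom}]
Fix $i\in G$ and put $b_j\coloneqq\scapro{K_i}{e_j}$. Then $\sum_jb_j^2=1$, and
\eqref{eq:eigen} gives $\sum_j\lambda_jb_j^2=\theta_i\norm{K'}^2\delta^{-2}$ and
$X_i^\Delta=-\theta_i^{-1}\sum_j\lambda_jb_j\xi_j$. By \eqref{eq:ou}, this centred
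Gaussian process has covariance
\[
\gamma(s,t)=\frac{1}{2\theta_i^2}\sum_j\lambda_jb_j^2
\big(\e^{-\lambda_j\abs{t-s}}-\e^{-\lambda_j(t+s)}\big).
\]
Integrating over the diagonal, we obtain
\[
\E[I_i]=\mu_i-\frac{1}{4\theta_i^2}\sum_jb_j^2(1-\e^{-2\lambda_jT})=\mu_i+\mathcal O(1).
\]
All terms of $\gamma$ are non-negative. Dropping the second exponential shows that
$\gamma\le\mu_i/T$ and $\int_0^T\gamma(s,t)\diff s\le\theta_i^{-2}$. The covariance of
the squares of two centred jointly Gaussian variables is twice their squared
covariance, so
\[
\Var(I_i)=2\int_0^T\!\!\int_0^T\gamma(s,t)^2\diff s\diff t
\le\frac{2\mu_i}{\theta_i^2}\lesssim\delta^{-2}.
\]
This proves the first bound. As the $B_i$ are independent Brownian motions in the
filtration of $W$, It\^o's isometry gives $\E[M_iM_l]=\one_{\{i=l\}}\E[I_i]$, and the
other two assertions follow.
\end{proof}

\section{Remaining proof for Section \ref{sec:clt}}\label{app:clt}

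\begin{proof}[Proof of Proposition \ref{prop:approx}]
Let $s_i\coloneqq1$ for $i\le\ko$ and $s_i\coloneqq-1$ for $i>\ko$, and put
$Y_i\coloneqq s_i(\ell_i(\theta_+)-\ell_i(\theta_-))$. Then
\begin{equation}\label{eq:walk}
Z(\rho(k-\ko))=\sum_{k\wedge\ko<i\le k\vee\ko}Y_i.
\end{equation}
By \eqref{eq:quad} for $i\in G$, and by Proposition \ref{prop:dyn} for $i=\ko$,
\[
Y_i=s_i\eta M_i-\frac{\eta^2}{2}I_i
+\one_{\{i=\ko\}}\,\eta\int_0^TV_{K_i'}(t)\,V_{(\theta-\theta_-)K_i'}(t)\diff t.
\]
Since $\abs{\theta-\theta_-}\le\eta$, the bound \eqref{eq:V}, It\^o's isometry and the
Cauchy--Schwarz inequality give
$\E\abs{Y_\ko}\lesssim\eta/\delta+\eta^2/\delta^2\lesssim\sqrt\rho$.

\emph{Gaussian increments.} We use a version of the time change in
\cite[Proposition 3.5]{RST26}. Continue the $B_i$ beyond $T$ as independent Brownian
motions. Let $U_i\coloneqq X_i^\Delta$ on $[0,T]$ and $U_i\coloneqq1$ afterwards, and
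define
\[
\sigma_i\coloneqq\inf\Big\{t\ge0:\int_0^tU_i(s)^2\diff s\ge\mu\Big\}\le T+\mu,\qquad
\overline M_i\coloneqq\int_0^{\sigma_i}U_i\diff B_i,\qquad i\in[n].
\]
For $u\in\R^n$, the quadratic variation of
$L_t\coloneqq\sum_iu_i\int_0^{t\wedge\sigma_i}U_i\diff B_i$ reaches its final value
$\mu\abs{u}^2$ by time $T+\mu$. Hence $\exp(\mathrm iL+\langle L\rangle/2)$ is a
bounded martingale, and $\E[\exp(\mathrm iu\cdot\overline M)]=\exp(-\mu\abs{u}^2/2)$.
The variables $\overline Y_i\coloneqq s_i\eta\overline M_i-\rho/2$ are thus independent
with law $N(-\rho/2,\rho)$. With $\overline Y_i$ in place of $Y_i$, the sums
\eqref{eq:walk} have the law of $(B^\leftrightarrow(h)-\abs{h}/2)_{h\in H_\delta}$. We
extend them to the required process $F_\delta$ by independent Brownian bridges between
the grid points and independent Brownian motions with drift beyond the two ends.

\emph{The error.} For $i\in G$, we have
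$\abs{\mu_i-\mu}\lesssim\eta\delta^{-2}\lesssim\delta^{-1}$. It\^o's isometry and Lemma
\ref{lem:mom} therefore give
\[
\E[(M_i-\overline M_i)^2]=\E\int_{T\wedge\sigma_i}^{T\vee\sigma_i}U_i(t)^2\diff t
=\E\abs{I_i-\mu}\lesssim\delta^{-1}.
\]
It follows that
\[
\E\abs{Y_i-\overline Y_i}\lesssim\eta\delta^{-1/2}+\eta^2\delta^{-1}
\lesssim\eta\delta^{-1/2}\asymp\rho\sqrt v,\qquad i\in G,
\]
while $\E\abs{Y_\ko-\overline Y_\ko}\lesssim\sqrt\rho$ by the triangle inequality.
Every index in \eqref{eq:walk} satisfies $\abs{i-\ko}\le\abs{k-\ko}$. Consequently,
\[
\E[D_\delta]\le\sum_{i=1}^n\frac{\E\abs{Y_i-\overline Y_i}}{1+\rho\abs{i-\ko}}
\lesssim\sqrt\rho+\sqrt v\sum_{j=1}^n\frac{\rho}{1+\rho j}
\le\sqrt\rho+\sqrt v\log(1+n\rho).
\]
This tends to zero, because $\rho\to0$, $v\to0$ and $n\rho\asymp1/v$.
\end{proof}

\end{document}
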